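# COMPLEXITY OF PATH FOLLOWING: WHY THE CONDITION NUMBER IS SQUARED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shub and Smale showed that a zero of a polynomial system can be followed along a linear homotopy in a number of Newton steps proportional to $\mu^2$, where $\mu$ is the largest condition number on the path. We prove a converse. From any nonsingular start pair with degrees at least two and enough variables, some linear homotopy carries out $T=2^m$ iterations of a prescribed reversible circuit with $\mu\le\sqrt T$, up to a factor polynomial in the number of variables, the degree and the initial condition number. The same target works for most values of the random phase used in practice. Consequently, tracking by rational arcs of bounded degree needs $\mu^2$ steps in the worst case, up to such a factor. For quadratic systems, computing the end of a path is equivalent to running a polynomial space computation for $\mu^{2\pm\varepsilon}$ steps. So no algorithm for that problem improves the exponent 2, unless the strong exponential time hypothesis fails.

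## 1. Introduction.

### 1A. A Converse to the Shub–Smale Estimate.

Write $\mathcal H_{(d)}$ for the space of systems $f=(f_1,\dots,f_n)$ of complex forms in $x_0,\dots,x_n$ of degrees $d_1,\dots,d_n$. We assume throughout that all $d_i\ge2$, and put $D=\max d_i$. We use the unitarily invariant Weyl norm on $\mathcal H_{(d)}$ and the Riemannian distance $d$ on $\mathbb P^n$. The normalized condition number of a zero $\zeta$ is
$$\mu(f,\zeta)=\|f\|\,\big\|(Df(\zeta)|_{\zeta^\perp})^{-1}\operatorname{Diag}(d_i^{1/2}\|\zeta\|^{d_i-1})\big\|.$$

A *start pair* is a pair $(g,\zeta)$ with $g(\zeta)=0$ and $\mu(g,\zeta)<\infty$. For a target $f$ and a phase $\omega\in\mathbb C$ with $|\omega|=1$, consider
$$f_t=(1-t)\,\omega g+tf,\qquad 0\le t\le1 .$$
The plain linear homotopy has $\omega=1$. In practice $\omega$ is drawn at random (the "gamma trick", see Sommese–Wampler [2005]). The path from $\zeta$ is *regular* if $\zeta$ continues to a nonsingular zero $\zeta_t$ of $f_t$ for all $t$. Then we put $\mu=\max_t\mu(f_t,\zeta_t)$.

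By Shub–Smale [1993], a regular path can be followed with $O(1+LD^{3/2}\mu^2)$ Newton steps, where $L\le\pi$ is the length of the curve $f_t/\|f_t\|$. Section 1D of Shub–Smale [1996] asks why an infinitesimal quantity such as $\mu$ should govern the running time, and it accounts for the upper bound. One factor $\mu$ bounds the speed of the zero. The other bounds the reciprocal of the radius in which Newton's method converges.

This leaves open whether the square belongs to the problem or only to its analysis, and there is reason to suspect the analysis. Shub [2009] replaced $L\mu^2$ by the condition length of the path, which grows only like $\log\mu$ for a path passing near an ordinary double zero. Higher order predictors might save more. An algorithm might even find $\zeta_1$ without following the path.

We show that the square belongs to the problem. A path with condition number $\mu$ can perform about $\mu^2$ steps of an arbitrary reversible computation.

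A *reversible circuit* $\Pi$ is a nonempty sequence of gates acting on bits, called wires. Each gate has a target wire and at most two other wires as controls. It flips the target when all its controls carry 1 (Toffoli [1980]). The circuit has *size at most $S$* if it has at most $S$ wires and at most $S$ gates. We write $\Pi^\ell(0)$ for the result of applying it $\ell$ times to the zero state. Logarithms written $\log$ are to base 2.

**Theorem A.** *There is a universal constant $c$ for which the following holds. Let $\Pi$ be a reversible circuit of size at most $S$, and let $m\ge1$ be an integer. Let $(g,\zeta)$ be any start pair with $\|g\|=1$, written in unitary coordinates in which $\zeta=(1,0,\dots,0)$. Suppose that*
$$\Lambda\ge\max\big(c,\,n,\,D,\,\mu(g,\zeta)\big),\qquad n\ge c\,(S+m+\log\Lambda)\Big(1+\frac m{\log\Lambda}\Big).\tag{$*$}$$
*Then there are a system $f^*\in\mathcal H_{(d)}$ with $\|f^*\|\le\Lambda^c$, a number $\delta\in[\Lambda^{-c}2^{-m/2},\Lambda^{-1}]$, and a set $\Omega$ of phases which contains $1$ and has probability at least $1-1/\Lambda$, such that whenever $\|f-f^*\|\le\Lambda^{-c}2^{-m}$ and $\omega\in\Omega$:*

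(a) *The path from $\zeta$ is regular, and $\mu\le\Lambda^c\,2^{m/2}$.*

(b) *We have $\zeta_t=(1,x(t))$ with $\|x(t)\|\le1/\Lambda$, and there are times $0<t_1<\dots<t_{2^m}=1$ with*
$$|x_i(t_\ell)-\delta\,\Pi^\ell(0)_i|\le\delta/100\qquad\text{for every wire } i\text{ and every }\ell .$$

**Remarks.** (1) If $D$ and $\mu(g,\zeta)$ are polynomial in $n$, then $\Lambda$ may be taken polynomial in $n$, and $O((S+m)^2)$ variables suffice.

(2) Nothing is assumed about the structure of $g$. The theorem covers the total degree start system, and also any nonsingular zero of the unknown universal system in Theorem A of Shub–Smale [1996], subject to $(*)$.

(3) The hard targets fill a ball, so they include systems all of whose zeros are simple.

(4) The target is chosen after the start pair, though before the phase. So there is no conflict with the average bounds of Beltrán–Pardo [2011], Bürgisser–Cucker [2011] and Lairez [2017]. All our results concern the zero at the end of the given path. We do not claim that finding some zero of $f$ is hard.

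(5) Dedieu–Smale [1998] gave lower bounds for the length of Newton continuation sequences. The closest predecessor for arbitrary algorithms is Goldberg–Papadimitriou–Savani [2013]. They show that real piecewise linear homotopies for fixed points and equilibria solve PSPACE-complete problems. Their paths may reverse direction in $t$, which a regular complex path cannot do, and they do not determine a rate in terms of conditioning. Bournez–Graça–Pouly [2017] identify polynomial time with polynomial length for solutions of differential equations, a result in a similar spirit.

(6) Section 2 builds a quadratic system in which only one coefficient moves. Repeated squaring provides a clock of frequency $2^m$, and the monodromy of square roots provides the gates. The exponent $1/2$ comes from storing every signal of frequency $2^j$ at amplitude $2^{-j/2}$. The phase is removed by a form of Graeffe's root squaring. Section 3 grafts this system onto an arbitrary start pair, losing only a power of $\Lambda$ in the condition number. It uses two standard devices, the Hermitian dilation of a matrix and the linearization of a rational function by partial fractions.

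### 1B. Counting Steps.

Let $\operatorname{sep}(f,\zeta)$ be the distance from $\zeta$ to the nearest other zero of $f$. A *tracking curve of degree $p$ with $J$ pieces* is a map $\xi:[0,1]\to\mathbb P^n$ with two properties. First, $[0,1]$ is divided into $J$ intervals, on each of which the homogeneous coordinates of $\xi$ are polynomials in $t$ of degree at most $p$. Second,
$$d(\xi(t),\zeta_t)\le\tfrac25\operatorname{sep}(f_t,\zeta_t)\qquad\text{for all } t .$$
The curve may jump between intervals.

Any predictor-corrector method whose predictions keep this tolerance during each step produces such a curve. Constant prediction has $p=0$ and Euler prediction has $p=1$. Taylor and Padé predictors have larger $p$ (compare Telen–Van Barel–Verschelde [2020]). Corrections are free. The argument of Shub and Smale, recalled in section 4, gives a tracking curve of degree 0 with at most $1+15LD^{3/2}\mu^2$ pieces.

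**Theorem B.** *In Theorem A let $\Pi$ consist of one wire and one gate without controls. For all $f$ and $\omega$ as in that theorem, every tracking curve of degree $p$ has*
$$J\ \ge\ \frac{2^m}{2p+1}\ \ge\ \frac{\mu^2}{(2p+1)\Lambda^{2c}}$$
*pieces.*

**Corollary of Theorem B.** *For each $0<\varepsilon<1$ there is $a>0$ with the following property. Let $n$ be large and let $(g,\zeta)$ be any start pair with $D,\ \mu(g,\zeta)\le2^{an}$. Then there is a ball of targets such that, for $\omega=1$ and for all phases outside a set of probability $2^{-an}$, the path is regular and every tracking curve of degree $p$ has at least $\max(2^{an},\mu^{2-\varepsilon})/(2p+1)$ pieces.*

These results use no hypothesis from complexity theory. The proofs are in section 4.

### 1C. Arbitrary Algorithms.

We now work in the Turing model and compare two problems.

**Continuation.** The input consists of quadratic systems $g,f$ and a zero $\zeta$ of $g$, all over $\mathbb Q[i]$, and a positive integer $M$ in binary. It is promised that the path from $\zeta$ along $(1-t)g+tf$ is regular with $\mu\le M$. The output is a point, of polynomial bit length, within distance $1/(100M)$ of $\zeta_1$. Such a point is an approximate zero with associated zero $\zeta_1$.

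**Iteration.** The input consists of a Boolean circuit for a map $\Psi:\{0,1\}^r\to\{0,1\}^r$, a point $y$, and a positive integer $T$ in binary. The output is $\Psi^T(y)$.

Iteration is the problem of predicting a computation in bounded memory after $T$ steps.

**Theorem C1.** (a) *Continuation reduces in polynomial time to Iteration with $T=O(M^2)$.*

(b) *For every $\varepsilon>0$, Iteration reduces in polynomial time to Continuation with $M\le T^{1/2+\varepsilon}$ times a polynomial in the input length. One may always take $g_i=x_i^2-x_0^2$ and $\zeta=(1,\dots,1)$.*

Part (a) is the known upper bound, whose bit version is developed in Beltrán–Leykin [2013]. Part (b) is its converse.

Fix one of the following classes of algorithms: deterministic, randomized, quantum, or deterministic with polynomial space. Let $e_{\rm cont}$ be the infimum of the $e\ge0$ such that Continuation is solved in this class in time $M^e$ times a polynomial in the input length. Define $e_{\rm iter}$ in the same way, with $T$ in place of $M$.

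We use two hypotheses of Impagliazzo–Paturi [2001], for formulas in $v$ variables. The exponential time hypothesis (ETH) says that for some $\varepsilon>0$, 3-SAT is not solvable in time $O(2^{\varepsilon v})$. The strong hypothesis (SETH) implies that for no $\varepsilon>0$ is CNF-SAT solvable in time $2^{(1-\varepsilon)v}$ times a polynomial.

**Theorem C2.** (a) *In each of the four classes, $e_{\rm cont}=2e_{\rm iter}\le2$.*

(b) *For deterministic algorithms with polynomial space, $e_{\rm cont}$ is either $0$ or $2$. Under ETH it is $2$.*

(c) *For deterministic algorithms with unrestricted space, $e_{\rm cont}=2$ under SETH. The same holds for randomized algorithms under randomized SETH.*

Some hypothesis is to be expected, since $e_{\rm cont}>0$ already implies $\mathrm P\ne\mathrm{PSPACE}$. The proofs are in section 5.

## 2. A System with One Moving Coefficient.

In sections 2 and 3 we assume $(*)$ with $c$ large, and put
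$$\theta=\Lambda^{-2},\qquad\eta=\Lambda^{-4},\qquad k=m+\lceil9\log\Lambda\rceil .$$
Thus $\Lambda$ exceeds any universal constant that we need, and $S,\ k+1\le\Lambda$.

The notation $X\preceq Y$ means $X\le\Lambda^CY$ for a universal $C$ independent of $c$. All dimensions are at most $\Lambda$, so the maximum norm and the Euclidean norm are interchangeable in such estimates. Constants in $O(\cdot)$ are universal. We often use
$$|\sin\arg v|\,\max(1,|v|)\le|1+v|\le2\max(1,|v|).\tag1$$

A ray $\sigma=re^{i\vartheta}$, $0\le r\le\infty$, is *admissible* if $|\sin2^j\vartheta|\ge\theta$ for $0\le j\le k$. Both ends are included in the ray.

**Proposition 1.** *There are $N=O(S+k)$, a coordinate vector $E\in\mathbb C^N$, and a polynomial map $Q:\mathbb C^N\to\mathbb C^N$ of degree at most two, with $Q(0)=0$ and coefficients $\preceq1$, having the following property. On each admissible ray there is a continuous function $V(\sigma)$ such that*

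(a) $Q(V)+\dfrac\sigma{1+\sigma}E=0$, $\quad\|V\|\preceq1$, $\quad\|DQ(V)^{-1}\|\preceq2^{m/2}$;

(b) $\|V(\sigma)\|\preceq2^{m/2}|\sigma|$;

(c) *with $\delta_0=2^{-(m+2)/2}$, there are successive points $\sigma_1,\dots,\sigma_{2^m}=\infty$ of the ray, different from $0$, at which $|V_i(\sigma_\ell)-\delta_0\Pi^\ell(0)_i|\le\delta_0/1000$ for every wire $i$.*

We first prove four lemmas. The first is a standard form of the implicit function theorem, valid in any norm.

**Lemma 1.** *Let a square polynomial system $\Phi$ and a point $\hat u$ depend continuously on a parameter. Suppose that $\|\Phi(\hat u)\|\le B_0$, that $\|D\Phi(\hat u)^{-1}\|\le B_1$, and that $\|D^2\Phi\|\le B_2$ on the unit ball about $\hat u$. Suppose also that $B_1,B_2\ge1$ and $4B_0B_1^2B_2\le1$. Then $\Phi$ has a zero $u$, continuous in the parameter, with*
$$\|u-\hat u\|\le2B_0B_1,\qquad\|D\Phi(u)^{-1}\|\le2B_1 .$$
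*Moreover $u=\hat u$ whenever $\Phi(\hat u)=0$.*

*Proof.* On the ball of radius $1/(2B_1B_2)$ about $\hat u$, the map $u\mapsto u-D\Phi(\hat u)^{-1}\Phi(u)$ has derivative of norm at most $1/2$. It moves the center by at most $B_0B_1$, which is at most half the radius. Apply the contraction principle with a parameter. □

**The gates.** Let $\Pi$ have $G$ gates, and put $\alpha_j=(1-\eta)e^{2\pi i(j-1/2)/G}$. We take unknowns $w_j,p_j$ for each gate and $y_i$ for each wire. With $z$ as a parameter, the equations are
$$\begin{aligned}(1-\bar\alpha_jz)\,w_j&=\frac{1-|\alpha_j|^2}{1-\alpha_j}\,(z-1),\\ p_j&=\prod_{i\text{ a control of }j}y_i,\\ (1-2y_i)^2&=1+\sum_{j\text{ with target }i}p_jw_j .\end{aligned}\tag2$$

**Lemma 2.** *For $z=\varrho e^{i\varphi}$ with $|\varrho-1|\le\eta^2$ and $\varphi\in\mathbb R$, the system (2) has a solution which is continuous in $(\varrho,\varphi)$ and has entries $O(1)$. At $(\varrho,\varphi)=(1,0)$ it has $w=0$ and $y=0$. When $\varphi=2\pi\ell$ it has $|y_i-\Pi^\ell(0)_i|\le1/1000$. The Jacobian with respect to $(w,p,y)$ has an inverse of norm $\preceq1$.*

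*Proof.* The first equation says that $1+w_j$ is the Blaschke factor $(z-\alpha_j)/(1-\bar\alpha_jz)$ divided by its value at 1. Hence $1+w_j(e^{i\varphi})=e^{i\beta_j(\varphi)}$, where $\beta_j$ increases from $0$ to $2\pi$ as $\varphi$ does.

Call $(2\pi(j-1)/G,\,2\pi j/G)$ the $j$th slot. For $\varphi\in[0,2\pi]$ outside this slot, and in particular for $\varphi=0$,
$$|1-\bar\alpha_je^{i\varphi}|=|e^{i\varphi}-\alpha_j|\ge1/G .$$
So $|w_j|\le4\eta G^2\le4\Lambda^{-2}$ there. Thus $\beta_j=O(\Lambda^{-2})$ before the slot and $\beta_j=2\pi-O(\Lambda^{-2})$ after it.

An affine rescaling of $\beta_j$ on the slot gives a continuous function $\hat\beta_j=\beta_j+O(\Lambda^{-2})$ which equals $0$ before the slot and $2\pi$ after it. Put $\hat w_j=e^{i\hat\beta_j}-1$, and extend $\hat w_j$ and the slots with period $2\pi$. On the annulus $|\varrho-1|\le\eta^2$ we have $|1-\bar\alpha_jz|\ge\eta/2$ and $|w_j'|\le8/\eta$. Therefore
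$$w_j(z)=\hat w_j(\varphi)+O(\Lambda^{-2}).\tag3$$

With $\hat w$ in place of $w$, the last two lines of (2) have an explicit continuous solution $(\hat p,\hat y)$ with $\hat y(0)=0$. Suppose that $\hat y$ is a Boolean vector $y^0$ at the beginning of slot $j$. During the slot only $\hat w_j$ can be nonzero. Keep all wires fixed except the target $i$, so that $\hat p_j\in\{0,1\}$ is constant, and set
$$1-2\hat y_i=(1-2y^0_i)\exp(\sqrt{-1}\,\hat p_j\hat\beta_j/2).$$
At the end of the slot gate $j$ has been applied. The gates are invertible, so this also defines $\hat y$ for negative $\varphi$. We have $|\hat y_i|\le1$ and $\hat y(2\pi\ell)=\Pi^\ell(0)$.

Linearize these two lines in $(p,y)$ at this solution, with right sides of modulus at most 1. During slot $j$, including its ends, they can be solved in the following order. Wires other than the target have $|\dot y|\le1/4$. Then $|\dot p_j|\le3/2$. Then the target has $|\dot y_i|\le1$. Finally all the $|\dot p_{j'}|$ are at most 3. So the inverse Jacobian has norm at most 3 in the maximum norm.

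By (3), replacing $\hat w$ by $w(z)$ changes the residual and this Jacobian by $O(\Lambda^{-1})$. Lemma 1 applies with $B_0=O(\Lambda^{-1})$, $B_1=6$ and $B_2=8$. It gives a continuous solution within $O(\Lambda^{-1})$ of $(\hat p,\hat y)$, equal to it at $(\varrho,\varphi)=(1,0)$. The full Jacobian is block triangular, and its remaining diagonal entries $1-\bar\alpha_jz$ have modulus at least $\eta/2$. □

**The clock.** On an admissible ray put $v_j=\sigma^{2^j}$, and define
$$e_j=\frac1{1+v_j},\qquad h_j=\frac{1+v_{j+1}}{(1+v_j)^2},\qquad\rho=(1+v_k)^{-1/2^k},\qquad\psi_j=e_j\,\rho^{-2^j},$$
$$z_j=\left(\frac{1+i(1-\rho)}{1-i(1-\rho)}\right)^{2^j}.$$
The root is the principal one. It is continuous on the ray because $1+v_k$ is never a nonpositive real number. The purpose of $\rho$ is that it is almost real, whatever the direction of the ray.

These functions satisfy the following quadratic equations, where $0\le j<k$ in the first two lines and $0\le j\le m+1$ in the third:
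$$\begin{gathered}e_0-1+\frac\sigma{1+\sigma}=0,\qquad h_j=e_j^2+(1-e_j)^2,\qquad h_je_{j+1}=e_j^2,\\ \psi_k=1,\qquad\psi_j^2=h_j\psi_{j+1},\qquad\psi_0\,\rho=e_0,\\ (1-i(1-\rho))\,z_0=1+i(1-\rho),\qquad z_{j+1}=z_j^2 .\end{gathered}\tag4$$
We regard them as the equations *of* $e_0$, $h_j$, $e_{j+1}$, $\psi_k$, $\psi_j$, $\rho$, $z_0$ and $z_{j+1}$, in that order.

**Lemma 3.** *These functions are continuous on the closed ray, equal $1$ at $\sigma=0$, and have modulus $\preceq1$. Also $|h_j|^{-1},|\psi_j|^{-1}\preceq1$ and $\big||z_j|-1\big|\le\eta^2$. The continuous argument of $z_{m+2}$ goes from $0$ at $\sigma=0$ to $2\pi\cdot2^m$ at $\sigma=\infty$.*

*Proof.* By (1),
$$|e_j|\le1/\theta,\qquad\theta/4\le|h_j|\le2/\theta^2,\qquad\theta/2\le|\psi_j|\le2/\theta,\qquad|\rho|\le2 .$$
As $\sigma\to\infty$ along the ray, $e_j$ and $\rho$ tend to $0$, $h_j$ tends to 1, and $\psi_j$ tends to a point of the unit circle.

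Since $|\arg\rho|\le\pi2^{-k}$, we have $|\operatorname{Im}\rho|\le2\pi2^{-k}$. So both numbers $1\pm i(1-\rho)$ have real part at least $1/2$, and $\big|\ln|z_0|\big|\le3|\operatorname{Im}\rho|$. For $j\le m+2$ this gives $\big|\ln|z_j|\big|\le24\pi\Lambda^{-9}$, hence $\big||z_j|-1\big|\le\eta^2$.

Finally $\rho$ goes from 1 to 0 while $1\pm i(1-\rho)$ stay in the right half plane. Thus $\arg z_0$ goes from $0$ to $\pi/2$. □

Join (2) and (4) by setting $z=z_{m+2}$. Lemmas 2 and 3 give a continuous solution of the joint system on each admissible ray. Its value at $\sigma=0$ has entries 0 and 1 and does not depend on the ray.

Give *level* $j$ to $e_j,h_j,\psi_j,z_j$. Give level $0$ to $\rho$, and level $m+2$ to all the unknowns of (2). An equation has the level of its unknown. Note that an equation of level $j$ contains only unknowns of level at most $j+1$.

**Lemma 4.** *The Jacobian of the joint system is invertible along this solution. If each linearized equation of level $j$ has a right side of modulus at most $2^j$, then each unknown of level $j$ has a variation of modulus $\preceq2^j$.*

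*Proof.* The Jacobian is block triangular in the order
$$e_0,h_0,e_1,\dots,e_k;\quad\psi_k,\dots,\psi_0;\quad\rho;\quad z_0,\dots,z_{m+2};\quad(w,p,y).$$
Its diagonal blocks are invertible by Lemmas 2 and 3. By continuity it suffices to prove the estimate for $0<|\sigma|<\infty$. Below, $r_j$ denotes various quantities with $|r_j|\preceq2^j$.

Eliminating $\dot h_j$ gives
$$\dot e_{j+1}=\frac{2e_j(1-e_j)}{h_j^2}\,\dot e_j+r_j=2\,\frac{e_{j+1}(1-e_{j+1})}{e_j(1-e_j)}\,\dot e_j+r_j .$$
By (1), the number $|e_j(1-e_j)|=|v_j|/|1+v_j|^2$ lies between $1/4$ and $\theta^{-2}$ times $\min(|v_j|,|v_j|^{-1})$. This minimum does not increase with $j$. So the product of the multipliers from level $i$ to level $j$ telescopes, and its modulus is at most $4\theta^{-2}2^{j-i}$. Summing at most $k+1$ contributions gives $|\dot e_j|\preceq2^j$, and then $|\dot h_j|\preceq2^j$.

Next, $|\dot\psi_k|\le2^k$ and
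$$\frac{\dot\psi_j}{\psi_j}=\frac12\,\frac{\dot\psi_{j+1}}{\psi_{j+1}}+r_j .$$
Thus $|\dot\psi_j|\preceq\sum_{i=j}^k2^{j-i}2^i\preceq2^j$. It follows that $|\dot\rho|,|\dot z_0|\preceq1$.

The relation $\dot z_{j+1}/z_{j+1}=2\dot z_j/z_j+r_j$ now gives $|\dot z_j|\preceq2^j$. Lemma 2 then bounds the variations of $w,p,y$ by $\preceq2^{m+2}$. □

*Proof of Proposition 1.* Write each unknown of level $j$ as its value at $\sigma=0$ plus $2^{j/2}$ times a new unknown. Divide each equation of level $j$ by $2^j$. Call the vector of new unknowns $V$, and list the wires first. Only the equation of $e_0$ contains $\sigma$, so the system takes the form in (a), with $Q(0)=0$.

An equation of level $j$ has degree at most two and contains no unknown above level $j+1$. So the rescaling multiplies each coefficient by at most 2, and the coefficients of $Q$ are $\preceq1$. Also $\|V\|\preceq1$.

Suppose that the entries of $DQ(V)\dot V$ have modulus at most 1. In the old variables this is the hypothesis of Lemma 4. So an entry of $\dot V$ of level $j$ has modulus $\preceq2^{j/2}\le2^{k/2}\preceq2^{m/2}$. This proves (a).

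Differentiating (a) along the ray gives $\|dV/d\sigma\|\preceq2^{m/2}$. Since $V(0)=0$, part (b) follows.

For (c) and $\ell<2^m$, let $\sigma_\ell$ be the first point at which the argument of $z_{m+2}$ reaches $2\pi\ell$. Put $\sigma_{2^m}=\infty$, and use Lemma 2 with $V_i=\delta_0y_i$. □

## 3. Proof of Theorem A.

We use two large universal integers $C_1$ and $C_2$. The order of choice is $C_2$, then $C_1$, then $c$. Put
$$K=\lceil C_1(1+m/\log\Lambda)\rceil,\qquad\text{so that}\qquad\Lambda^{-K}\le(\Lambda2^m)^{-C_1}.$$
For $c$ large, $(*)$ gives $2N+2K(2N+1)\le n$. In particular $K\le\Lambda$, and for this reason the exponents hidden in $\preceq$ do not depend on $C_1$. Call a quantity *negligible* if its norm is $\preceq2^{m/2}\Lambda^{-K}$.

**The parameter.** Put
$$s=\frac t{(1-t)\omega},\qquad\tau=\frac s{1+s},\qquad\sigma=s^K .$$
For $\omega\ne-1$, the system $f_t$ is a nonzero multiple of $(1-\tau)g+\tau f$. As $t$ goes from 0 to 1, $s$ and $\sigma$ run along rays from $0$ to $\infty$.

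Let $\Omega^0$ be the set of phases for which the ray of $\sigma$ is admissible. Each of the $k+1$ conditions fails with probability $\frac2\pi\arcsin\theta\le\theta$. So $\Omega^0$ has probability at least $1-1/\Lambda$. It contains $\omega_0=e^{-2\pi i/(3K)}$, for which $\arg\sigma=2\pi/3$.

We construct a target $f^0$ which works for all $\omega\in\Omega^0$. Then $f^*=\omega_0^{-1}f^0$ and $\Omega=\omega_0^{-1}\Omega^0$ satisfy the theorem. From now on $\omega\in\Omega^0$.

**Switching the system on.** For $U=(V,V')\in\mathbb C^{2N}$ define
$$F(U)=\big(DQ(0)^*V',\ Q(V)\big),\qquad E'=(0,E),\qquad\hat U=(V(\sigma),0).$$
The matrix $H=DF(0)$ is Hermitian. By Proposition 1, $\|H^{-1}\|$ and $\|DF(\hat U)^{-1}\|$ are $\preceq2^{m/2}$. Put
$$\nu=\Lambda^{2K}\sigma,\qquad a=\frac1{1+\nu},\qquad b=\frac\sigma{1+\sigma}.$$
Then $F(\hat U)+bE'=0$, and $|a|\le1/\theta$ by (1). Moreover
$$|a|\le2\Lambda^{-K}\ \text{ if }|s|\ge1/\Lambda,\qquad\hat U\text{ is negligible if }|s|\le1/\Lambda .\tag5$$
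The second statement comes from Proposition 1(b). In either case $a\hat U$ is negligible.

**Lemma 5.** *The matrix $W=aI+(1-a)DF(\hat U)$ satisfies $\|W^{-1}\|\preceq2^{m/2}$ and $|a|\,\|W^{-1}\|\preceq1$.*

*Proof.* For $C_1$ large, a negligible perturbation of a matrix whose inverse has norm $\preceq2^{m/2}$ at most doubles that norm. If $|s|\ge1/\Lambda$, then $W-DF(\hat U)$ is negligible, and both claims follow from (5).

If $|s|\le1/\Lambda$, then $W$ differs negligibly from the normal matrix $a(I+\nu H)$. Its eigenvalues are $a(1+\nu h)$, where $h$ is an eigenvalue of $H$. Since $h$ is real and $\nu$ has the argument of $\sigma$, inequality (1) gives $|1+\nu h|\ge\theta\max(1,|\nu h|)$. Hence
$$|a(1+\nu h)|\ge\theta|a|\qquad\text{and}\qquad|a(1+\nu h)|\ge\frac{\theta\max(1,|\nu h|)}{2\max(1,|\nu|)}\ge\frac\theta2\min(1,|h|).$$
These give the second and the first claim. □

**Making the parameter enter linearly.** Let $s_1,\dots,s_{2K}$ be the poles of $a$ and $b$ as functions of $s$. They are simple, and have modulus $\Lambda^{-2}$ and $1$ respectively. Put
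$$\lambda_j=1+\frac1{s_j},\qquad\chi_j=\frac s{1-s/s_j}=\frac\tau{1-\lambda_j\tau}.$$
The functions $1-a$ and $(1-a)b$ vanish at $s=0$ and are finite at $s=\infty$. So they have partial fraction expansions
$$1-a=\sum_ja_j\chi_j,\qquad(1-a)\,b=\sum_jb_j\chi_j .$$
Their residues at $s_j$ have modulus at most $2|s_j|/K$, and that of $\chi_j$ is $-s_j^2$. Thus $|a_j|,|b_j|\le2\Lambda^2$.

Since $|\sin K\varphi|\le K|\sin\varphi|$, the arguments of $s$ and of $s/s_j$ have sines of modulus at least $\theta/K$. Using (1) and $1-\lambda_j\tau=(1-s/s_j)/(1+s)$, we obtain
$$|\chi_j|\le\Lambda^3,\qquad|\tau|,\ |\lambda_j|,\ |1-\lambda_j\tau|^{-1}\preceq1 .\tag6$$

Write $u\in\mathbb C^n$ as $u=(U,Y_1,\dots,Y_{2K},Z)$, where $U\in\mathbb C^{2N}$, $Y_j\in\mathbb C^{1+2N}$, and $Z$ holds the remaining coordinates. Let $\kappa_1=\Lambda^{-5}$ and
$$T_j(u)=(1,U)+\lambda_jY_j/\kappa_1=:(T_j^0,T_j')\in\mathbb C\times\mathbb C^{2N}.$$
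Let $\bar F$ be the symmetric bilinear map with $\bar F((1,U),(1,U))=F(U)$. Define an affine map $R$ and a quadratic map $q$ of $\mathbb C^n$ by
$$R(u)=\Big(\sum_ja_jT_j',\ \ \kappa_1T_1,\dots,\kappa_1T_{2K},\ \ 0\Big),$$
$$q(u)=\Big(\sum_j\big[a_j\bar F((1,U),T_j)+b_jT_j^0E'\big],\ \ 0,\dots,0\Big).$$
Their coefficients are $\preceq1$ and do not depend on $s$ or $\omega$.

Let $X_s$ be the affine subspace given by $Y_j=\kappa_1\chi_j\,(1,U)$ and $Z=0$. On $X_s$ we have $\tau T_j=\chi_j\,(1,U)$. Therefore
$$u-\tau R(u)=(aU,0),\qquad\tau q(u)=\big((1-a)(F(U)+bE'),\,0\big)\qquad\text{on }X_s.\tag7$$

Let $\hat u$ be the point of $X_s$ with $U=\hat U$. It is continuous on the closed ray, vanishes at $s=0$, and has norm $\preceq1$. By (7), $\tau q(\hat u)=0$ and $\hat u-\tau R(\hat u)$ is negligible. That these two expressions are small *separately* is what will let us use an arbitrary $g$.

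**Lemma 6.** *The matrix $J_0=I-\tau DR+\tau Dq(\hat u)$ is invertible, and*
$$\|J_0^{-1}\|\preceq2^{m/2},\qquad\|\tau Dq(\hat u)J_0^{-1}\|\preceq1 .$$

*Proof.* Suppose that $J_0\dot u=r$. The rows of $Y_j$ and $Z$ give
$$\dot Y_j=\kappa_1\chi_j\,(0,\dot U)+\frac{r_j}{1-\lambda_j\tau},\qquad\dot Z=r_Z .$$
So $\dot u=\dot u_1+\dot u_2$, where $\dot u_1$ is the tangent vector to $X_s$ with first component $\dot U$, and $\|\dot u_2\|\preceq\|r\|$ by (6).

Differentiate (7) along $X_s$. The rows of $U$ become $W\dot U=r'$ with $\|r'\|\preceq\|r\|$. Lemma 5 gives $\|\dot u\|\preceq2^{m/2}\|r\|$, which proves invertibility and the first bound. Also
$$\tau Dq(\hat u)\dot u_1=\big((1-a)DF(\hat U)\dot U,\,0\big)=\big(r'-aW^{-1}r',\,0\big).$$
This has norm $\preceq\|r\|$ by the second part of Lemma 5, and so does $\tau Dq(\hat u)\dot u_2$. □

**The target.** We work in the chart $x_0=1$. Two standard properties of the Weyl norm are needed: $\|p_1p_2\|\le\|p_1\|\|p_2\|$, and $\|D^jp(x)\|\le d^j\|p\|\|x\|^{d-j}$ for a form $p$ of degree $d$.

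Since $g(\zeta)=0$, each monomial of $g_i$ is divisible by some $x_j$ with $j\ge1$. Choosing one such $j$ for each monomial, we write
$$g(x)=P(x)\,x,\qquad A=P(0)=Dg(0).$$
As a form of degree $d_i-1$, the entry $P_{ij}$ has Weyl norm at most $\sqrt D$. Also $\|A\|\le\sqrt D$ and $\|A^{-1}\|\le\mu(g,\zeta)\le\Lambda$.

Let $\kappa=\Lambda^{-C_2}$ and $x=\kappa u$. Define
$$f^0(x)=\kappa\big[P(x)(u-R(u))+A\,q(u)\big].$$
Since $d_i\ge2$, the $i$th component has degree at most $d_i$. Homogenizing gives $f^0\in\mathcal H_{(d)}$ with $\|f^0\|\preceq1/\kappa$. With $\tilde P(u)=A^{-1}P(\kappa u)$, the homotopy becomes
$$\Phi(u):=\kappa^{-1}A^{-1}\big[(1-\tau)g+\tau f^0\big](\kappa u)=\tilde P(u)\big(u-\tau R(u)\big)+\tau q(u).$$

For $C_2$ large, $\|\kappa u\|\le1/\Lambda\le1/D$ on the unit ball about $\hat u$. On that ball $\tilde P-I$ and its first two derivatives are $\preceq\kappa$, with an exponent independent of $C_2$. Hence $\|D^2\Phi\|\preceq1$ there, and $\Phi(\hat u)$ is negligible.

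In $D\Phi(\hat u)$, the term in which $\tilde P$ is differentiated contains the factor $\hat u-\tau R(\hat u)$, so it is negligible. The other terms add up to
$$\tilde P(I-\tau DR)+\tau Dq=\Big[\tilde P+(I-\tilde P)\,\tau Dq\,J_0^{-1}\Big]J_0 .$$
By Lemma 6 the bracket differs from $I$ by $\preceq\kappa$. Fix $C_2$ so that this difference has norm at most $1/2$. From now on powers of $\kappa$ are absorbed in $\preceq$. For $C_1$ large we conclude that
$$\|D\Phi(\hat u)^{-1}\|\preceq2^{m/2}.$$

**End of the proof.** Replace $f^0$ by any $f$ with $\|f-f^0\|\le\Lambda^{-c}2^{-m}$. On the unit ball about $\hat u$ this changes $\Phi$ and its first two derivatives by $\preceq\Lambda^{-c}2^{-m}$. For $c$ large the new $\Phi$ satisfies the bounds of Lemma 1 with
$$B_0\preceq2^{-m}\big(2^{3m/2}\Lambda^{-K}+\Lambda^{-c}\big),\qquad B_1\preceq2^{m/2},\qquad B_2\preceq1 .$$
Choose $C_1$, and then $c$, so large that $4B_0B_1^2B_2\le1$ and $2B_0B_1\le\delta_0/1000$. Lemma 1 gives a continuous path $u(s)$ of nonsingular zeros with
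$$\|u-\hat u\|\le\delta_0/1000,\qquad\|D\Phi(u)^{-1}\|\preceq2^{m/2}.\tag8$$

At $s=0$ we have $\tau=0$ and $\Phi(0)=0$, so $u(0)=0$. Thus $\zeta_t=(1,\kappa u)$ is the path from $\zeta$, and it is regular. Put $\delta=\kappa\delta_0$, and let $t_\ell$ correspond to $\sigma_\ell$. Part (b) follows from (8) and Proposition 1(c).

For part (a), let $h=(1-\tau)g+\tau f$. Then $\|h\|\preceq1$ and $\mu(f_t,\zeta_t)=\mu(h,\zeta_t)$. The Jacobian of $h$ in the chart is $A\,D\Phi(u)$, so the homogeneous derivative $Dh(\zeta_t)$ has a right inverse of norm $\preceq2^{m/2}$. The kernel of $Dh(\zeta_t)$ is spanned by $\zeta_t$. Hence its inverse on $\zeta_t^\perp$ is the Moore–Penrose inverse, which has the least norm among right inverses. Finally $d_i^{1/2}\|\zeta_t\|^{d_i-1}\le2\sqrt D$. So $\mu\preceq2^{m/2}$. □

## 4. The Proofs for Section 1B.

We recall two facts from the Shub–Smale theory, in the form given in Beltrán–Leykin [2013, §2.3].

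**(F1)** Along a regular path, the speed of $\zeta_t$ is at most $\mu(f_t,\zeta_t)$ times the speed of $f_t/\|f_t\|$.

**(F2)** Suppose $f(\zeta)=0$ and $d(z,\zeta)\le u_0/(D^{3/2}\mu(f,\zeta))$, where $u_0=0.17586$. Then the projective Newton iterates of $z$ are defined and converge to $\zeta$. Two steps divide the distance to $\zeta$ by at least 4.

By (F1) the curve $\zeta_t$ has length at most $\mu L$. By (F2), $\operatorname{sep}(f_t,\zeta_t)\ge u_0/(D^{3/2}\mu)$. Cutting the curve into arcs of length $\frac25u_0/(D^{3/2}\mu)$ gives the upper bound stated in section 1B.

*Proof of Theorem B.* We use the construction of section 3. The first step is to find a second zero near $\zeta_{t_\ell}$.

The only wire controls no gate, so (2) is unchanged by $y_1\mapsto1-y_1$. Thus $Q$ is unchanged by the reflection $V_1\mapsto\delta_0-V_1$. The reflected point $V^\sharp$ therefore also satisfies Proposition 1(a).

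We have $|V_1(\sigma_1)|\ge\delta_0/2$. For $C_1$ large, (5) then shows that $|s|>1/\Lambda$ at time $t_1$, and hence at every $t_\ell$. For such $s$ the estimates of section 3 use only part (a) of Proposition 1. So they apply to $V^\sharp$, and give a zero $u^\sharp$ within $\delta_0/1000$ of the corresponding point $\hat u^\sharp\in X_s$. By (6) and Proposition 1(c),
$$\|\hat u-\hat u^\sharp\|=|2V_1-\delta_0|\Big(1+\kappa_1^2\sum_j|\chi_j|^2\Big)^{1/2}\in[0.998\,\delta_0,\ 1.003\,\delta_0].$$
Hence $u^\sharp\ne u$, and $\operatorname{sep}(f_{t_\ell},\zeta_{t_\ell})\le1.01\,\delta$.

A tracking curve $\xi$ is therefore within $0.404\,\delta$ of $\zeta_{t_\ell}$ at time $t_\ell$. Within distance $O(1/\Lambda)$ of $\zeta$, the Riemannian distance and the Euclidean distance in the chart agree up to a factor $1+O(\Lambda^{-2})$. By Theorem A(b), the value of $\xi_1/\xi_0$ at $t_\ell$ is within $0.42\,\delta$ of $\delta$ for odd $\ell$, and within $0.42\,\delta$ of $0$ for even $\ell$.

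It follows that
$$\operatorname{Re}(\xi_1\bar\xi_0)-\tfrac\delta2|\xi_0|^2$$
is positive at $t_\ell$ for odd $\ell$ and negative for even $\ell$. On each piece it is a real polynomial in $t$ of degree at most $2p$. So a piece contains at most $2p+1$ of the $2^m$ times $t_\ell$. This gives the first inequality, and Theorem A(a) gives the second. □

*Proof of the Corollary.* Scaling $g$ and $f$ together, we may assume $\|g\|=1$. Take $S=1$, $\Lambda=2^{an}$ and $m=\lceil4can/\varepsilon\rceil$. If $a$ is small in terms of $\varepsilon$, then $(*)$ holds for all large $n$. Theorem A gives $\mu\le2^{m(1/2+\varepsilon/4)}$. So $2^m\ge\max(2^{an},\mu^{2-\varepsilon})$, and Theorem B applies. □

## 5. The Proofs for Section 1C.

The next lemma is Bennett's [1989] reversible simulation, put in the form that we need.

**Lemma 7.** *Fix an integer $q\ge2$. From an instance $(\Psi,y,T)$ of Iteration one can construct, in polynomial time, a reversible circuit $\Pi$ and an integer $m\ge1$ with $2^m\le4q\,T^{1+1/\log q}$, such that $\Psi^T(y)$ can be read from $\Pi^{2^m}(0)$.*

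*Proof.* Add a counter which stops $\Psi$ after $T$ steps, and translate the states modulo 2 so that the initial state is $0$. It is then enough to compute $\Psi^{q^h}(0)$, where $h$ is least with $q^h\ge T$.

For distinct registers $X,Y$ we define a procedure $\mathcal P_h(X,Y)$. It adds $\Psi^{q^h}(X)$ to $Y$ modulo 2 and returns its work registers to zero. The procedure $\mathcal P_0$ is one operation. For $h\ge1$, the procedure $\mathcal P_h$ uses $q-1$ work registers $X_1,\dots,X_{q-1}$ reserved for depth $h$. It calls $\mathcal P_{h-1}$ on the pairs
$$(X,X_1),\ (X_1,X_2),\ \dots,\ (X_{q-1},Y),$$
and then on the first $q-1$ of these pairs again, in reverse order.

In all there are $(2q-1)^h\le2q\,T^{1+1/\log q}$ operations on $O(qh+1)$ registers. The pair used by operation number $i$ can be computed in polynomial time from the digits of $i$ in base $2q-1$. Let $m\ge1$ be least with $2^m\ge(2q-1)^h$.

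The circuit $\Pi$ has these registers and an $m$ bit counter $i$. For each ordered pair $(X,Y)$ of distinct registers in turn, it adds $\Psi(X)$ to $Y$ if this is operation number $i$. Then it increases $i$ by one modulo $2^m$, changing the bits from the top down.

Each of these actions adds to one bit a function of other bits which has a polynomial size circuit. It is carried out by our gates by computing that function on spare zero wires, adding the result, and undoing the computation. □

*Proof of Theorem C1.* (a) The segment $f_t$ avoids $0$, and $\min_t\|f_t\|^2$ is a rational number of polynomial length. So the speed of $f_t/\|f_t\|$ is at most exponential in a polynomial of the input length. Fix a dyadic grid in $[0,1]$, with polynomially many bits, on which consecutive systems make an angle of at most $1/(1000M^2)$.

A state is a pair $(t,z)$, with $t$ in the grid and $z$ a Gaussian integer vector whose entries have $O(\log(2nM))$ bits. We maintain $d(z,\zeta_t)\le1/(100M)$, starting from a rounding of $\zeta$.

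One step finds by bisection a grid point $t'>t$ such that the angle between $f_t$ and $f_{t'}$ is at most $1/(100M^2)$, and is at least $1/(400M^2)$ unless $t'=1$. By (F1), $d(z,\zeta_{t'})\le1/(50M)$. By (F2), two Newton steps for $f_{t'}$ reduce this to $1/(200M)$. Rounding with error at most $1/(200M)$ restores the invariant. States with $t=1$ are left fixed.

A step takes polynomial time, so a Boolean circuit for it can be built in polynomial time. After $\lceil400\pi M^2\rceil+1$ steps we have $t=1$.

(b) Apply Lemma 7 with $1/\log q\le2\varepsilon$, and let $S$ bound the size of $\Pi$. For $g_i=x_i^2-x_0^2$ and $\zeta=(1,\dots,1)$ we have $\|g\|=\sqrt{2n}$, and the singular values of $Dg(\zeta)$ are at least 2. Hence $\mu(g,\zeta)\le n+1$. So $(*)$ holds with $\Lambda=n+1$ when $n$ is a large constant multiple of $(S+m)^2$.

Apply Theorem A to $g/\|g\|$, using a real reflection to move $\zeta/\|\zeta\|$ to $(1,0,\dots,0)$. The coefficients of $f^*$ are given by the formulas of sections 2 and 3, in terms of rational numbers, their square roots, and roots of unity. All numbers occurring in these formulas, and the reciprocals of all divisors, are at most exponential in a polynomial of $n$. So the coefficients can be approximated to polynomially many bits in polynomial time.

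Undo the reflection, multiply by $\|g\|$, and round. This gives a target over $\mathbb Q[i]$ which corresponds to a point of the ball in Theorem A. Take $c$ to be an integer and put $M=\Lambda^c2^{\lceil m/2\rceil}$. The promise holds because $1\in\Omega$. By Lemma 7, $M$ is at most $T^{1/2+\varepsilon}$ times a polynomial in the input length.

Since $\delta\ge1/M$, any valid output lies within $\delta/100$ of $\zeta_1$. In the reflected chart its wire coordinates are therefore within $0.03\,\delta$ of those of $\delta\,\Pi^{2^m}(0)$. They determine $\Psi^T(y)$ in polynomial time. □

*Proof of Theorem C2.* (a) Direct simulation gives $e_{\rm iter}\le1$. The reductions of Theorem C1 are deterministic and take polynomial time, so they preserve each of the four classes. They give $e_{\rm cont}\le2e_{\rm iter}$, and $e_{\rm iter}\le(\frac12+\varepsilon)e_{\rm cont}$ for every $\varepsilon>0$.

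(b) Suppose that a deterministic algorithm solves Iteration in polynomial space and in time $T^e$ times a polynomial, with $e$ rational and $0<e<1$. Its run on a given input is itself an instance of Iteration of polynomial length. The map is one step of the machine, with halting configurations fixed, and the number of iterations is $T^e$ times a polynomial.

Applying the algorithm to this new instance solves the original one in polynomial space and in time $T^{e^2}$ times a polynomial. Repeating this any fixed number of times shows that $e_{\rm iter}=0$. So $e_{\rm iter}\in\{0,1\}$, and $e_{\rm cont}\in\{0,2\}$.

Satisfiability of a formula in $v$ variables is an instance of Iteration with $T=2^v$. The state is an assignment and a flag. One step raises the flag if the assignment satisfies the formula, and then passes to the next assignment. Thus $e_{\rm iter}=0$ contradicts ETH.

(c) By the same instance, $e_{\rm iter}<1$ contradicts SETH for the class in question. Now use (a). □
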